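# An Exponential Lower Bound for One-to-One Affine Reductions from Popular Half-Integral Matchings to Stable Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a marriage instance with $n$ vertices and strict preference lists. Kavitha showed that the full popular half-integral matchings in $G$ are the linear image of the stable matchings in a graph $G^*$ of linear size. This map is many-to-one, and we show that it has to be. We construct instances with lists of length at most three for which every affine map from the stable matchings of a marriage instance $H$ onto the popular half-integral matchings has one of two defects: either $H$ has $2^{\Omega(n)}$ edges, or two preimages differ in size by a factor of $2^{\Omega(n)}$. The bound is unconditional, and both exponents are optimal up to constant factors. We also show that approximating the number of popular half-integral matchings within $2^{\gamma n}$ is NP-hard for some $\gamma>0$. Both lower bounds also hold with complete lists, and for dominant matchings.

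**Keywords and phrases** popular matchings, stable matchings, rotation posets, lower bounds, counting and sampling

## 1 Introduction

A *marriage instance* is a bipartite graph $G=(A\cup B,E)$ of men and women in which every vertex ranks its neighbors strictly. Being unmatched is worse than having any partner. For matchings $M$ and $M'$, let $\Delta(M,M')$ be the number of vertices that prefer $M$ minus the number that prefer $M'$. The matching $M$ is *popular* if $\Delta(M,M')\ge0$ for all $M'$ [7]. We identify matchings with their incidence vectors and extend $\Delta$ bilinearly. This defines popularity for fractional matchings too.

A fractional matching is *half-integral* if its entries lie in $\{0,\frac12,1\}$. It is *full* if each vertex is either completely matched or completely unmatched. Let $\mathcal Q$ be the convex hull of the popular half-integral matchings in $G$. Kavitha [15] built an instance $G^*$ of linear size and a linear map $f$ from its stable matchings onto the full popular half-integral matchings in $G$. These include all extreme points of $\mathcal Q$. So a min-cost popular half-integral matching can be found by computing a min-cost stable matching.

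We ask how close to a true equivalence this reduction can be brought. The map $f$ is not one-to-one, because a stable matching in $G^*$ records a certificate of popularity along with the matching. This is harmless for optimization. However, it means that counting stable matchings in $G^*$ gives the wrong number, and that a random stable matching favors outcomes with many certificates. One may hope that a better graph, perhaps with more levels or more copies of $G$, would remove the redundancy.

▶ **Definition 1.** A *stable encoding* of a finite set $X\subseteq\mathbb R^E$ is a marriage instance $H$ together with an affine map $\varphi$ that sends the set of stable matchings in $H$ onto $X$. Its *size* is the number of edges in $H$. Its *imbalance* is the largest number of stable matchings sent to a point of $X$, divided by the smallest such number.

A one-to-one encoding has imbalance 1. Affine maps are the ones that turn every cost function on the edges of $G$ into a cost function on the edges of $H$, up to an additive constant. We do not require $H$ to resemble $G$ or to be efficiently computable.

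**Our results and techniques.** Our main result says that, on suitable instances, every encoding of subexponential size sends almost all of its stable matchings to an exponentially small part of $X$.

▶ **Theorem 2.** *There are constants $c,C>0$ and an infinite family of marriage instances $G$ with lists of length at most three that have the following properties. Let $n$ be the number of vertices of $G$ and let $X$ be its set of popular half-integral matchings.*

1. *Every member of $X$ is full and is an extreme point of $\mathcal Q$.*
2. *Let $H$ be any marriage instance with at most $N$ edges, where $N\ge2$, and let $\varphi$ be any affine map that sends its stable matchings into $X$. Then there is a set $W\subseteq X$ with $|W|\le2^{-cn}|X|$ such that a uniformly random stable matching $S$ in $H$ satisfies*
$$\Pr[\varphi(S)\notin W]\le C\sqrt{\frac{\ln N}{n}}.$$

In particular, when $N=2^{o(n)}$, the distribution of $\varphi(S)$ has total variation distance $1-o(1)$ from the uniform distribution on $X$. By part 1, it makes no difference whether one encodes all popular half-integral matchings, the full ones, or the extreme points of $\mathcal Q$.

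▶ **Corollary 3.** *For the instances of Theorem 2, every stable encoding of $X$ has size $2^{\Omega(n)}$ or imbalance $2^{\Omega(n)}$. On the other hand, $(G^*,f)$ has size $O(n)$ and imbalance $2^{O(n)}$, and there is a one-to-one encoding of size $2^{O(n)}$.*

Our second result applies to all efficient algorithms, whether or not they use an encoding.

▶ **Theorem 4.** *There is a constant $\gamma>0$ such that it is NP-hard to approximate, within a factor of $2^{\gamma n}$, the number of popular half-integral matchings in an $n$-vertex marriage instance. This holds even if the lists have length at most three and all these matchings are full and are extreme points of $\mathcal Q$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm samples them within total variation distance $1-1/\mathrm{poly}(n)$ of uniform.*

All these lower bounds remain true with complete lists in place of short lists. For either kind of list, they also hold for the set of popular *integral* matchings, in instances where every popular matching is perfect. In such instances the popular matchings coincide with the *dominant* ones, that is, the popular matchings that defeat every larger matching. So the same limits apply to Cseh and Kavitha's reduction from dominant matchings to stable matchings [4].

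The proof of Theorem 2 has two parts. First, we use the fact that different certificates can describe the same matching to control the number of matchings exactly. We obtain an instance in which a uniform member of $X$ contains independent fair bits $z_u$, one for each vertex of an expander. It also contains a *linear* estimate of the product $z_uz_v$ for each edge $uv$.

Second, we show that in an instance $H$ of subexponential size, a random stable matching can be generated by making an initial random choice and then tossing independent coins. The outcome is an affine function of the coins, and typically each coin affects few coordinates. An affine function cannot estimate the product of two independent bits. So either the estimates fail on many edges, or the coins leave most of the bits $z_u$ fixed. Both alternatives confine $\varphi(S)$ to a small set.

**Background.** The linear description of popular fractional matchings is due to Kavitha, Mestre, and Nasre [16]. Huang and Kavitha [12] proved that this polytope is half-integral for marriage instances, so it equals $\mathcal Q$. Faenza, Kavitha, Powers, and Zhang [6] showed that finding a min-cost popular integral matching is NP-hard.

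The closest earlier lower bounds are those of Faenza and Kavitha [5]. They showed that the popular integral matching polytope can have extension complexity $2^{\Omega(m/\log m)}$, where $m=|E|$. No bound of that kind holds for $\mathcal Q$, since $G^*$ gives an extension of linear size. They also showed that the dominant matching polytope can have exponentially many facets. This excludes an affine *isomorphism* with the stable matching polytope of a small instance. It does not exclude a map that is one-to-one on extreme points: a simplex with $2r$ vertices maps in this way onto a cross-polytope with $2^r$ facets.

Counting stable matchings is #P-complete [13]. Approximating their number is equivalent to approximately counting independent sets in bipartite graphs (#BIS) [3], which is not known to be NP-hard. By Theorem 4, a polynomial time count-preserving reduction from popular half-integral matchings to stable matchings would prove that it is. For counting popular matchings with one-sided preferences, see [1]. For the hardness of counting vertices of general half-integral and 0/1 polytopes, see Guo and Jerrum [8, 9].

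We borrow three standard ideas. Swapping components on which two random configurations disagree comes from statistical physics [20]. Conditioning on a few observations to remove most correlations is the pinning method of Montanari [18] and Raghavendra and Tan [19]. Amplifying counts with repeated gadgets goes back to Jerrum, Valiant, and Vazirani [14].

Section 2 contains preliminaries. Section 3 turns directed acyclic graphs into marriage instances. Section 4 builds our gadgets and proves Theorem 4. Section 5 proves Theorem 2 and Corollary 3.

## 2 Preliminaries

**Witnesses.** Let $x$ be a fractional matching. Give every vertex $u$ a loop $(u,u)$, ranked last, which carries the unmatched weight of $u$. Let $\mathsf{vote}_u(v,x)$ be the weight that $x$ puts on choices that $u$ ranks below $v$, minus the weight on choices that $u$ ranks above $v$. Define
$$\mathsf{wt}_x(a,b)=\mathsf{vote}_a(b,x)+\mathsf{vote}_b(a,x),\qquad \mathsf{wt}_x(u,u)=\mathsf{vote}_u(u,x).$$
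Then $\Delta(x',x)=\sum_e x'_e\,\mathsf{wt}_x(e)$, where the sum is over edges and loops.

▶ **Fact 5** ([15, 16]; see also [5, Section 2.1]). *A fractional matching $x$ is popular if and only if it has a* witness, *that is, a vector $\alpha\in\mathbb R^{A\cup B}$ with*
$$\sum_u\alpha_u=0,\qquad \alpha_a+\alpha_b\ge\mathsf{wt}_x(a,b)\ \ \forall(a,b)\in E,\qquad \alpha_u\ge\mathsf{wt}_x(u,u)\ \ \forall u.$$

We use complementary slackness in the following form.

▶ **Lemma 6.** *If the constraint of an edge or loop $e$ is slack for some witness of some popular $x$, then $x'_e=0$ for every popular fractional matching $x'$.*

**Proof.** Both $x$ and $x'$ are popular, so $\Delta(x',x)=0$. The sum of the slacks, weighted by $x'$, is $\sum_u\alpha_u-\Delta(x',x)=0$. All of its terms are nonnegative. ◀

**Rotations.** A *downset* of a poset is a subset that contains all predecessors of its members. The lower bound uses only the following property of stable matchings.

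▶ **Fact 7** ([10, 13]). *For a marriage instance with at most $N$ edges, there are a poset $\Pi$ with at most $N$ elements, a stable matching $S_0$, and vectors $(d_\pi)_{\pi\in\Pi}$ such that $s\mapsto S_0+\sum_{\pi\in s}d_\pi$ is a bijection from the downsets of $\Pi$ to the stable matchings.*

**Expanders.** Write $e(U)$ for the number of edges inside a vertex set $U$. There is a constant $d\ge1024$ such that, for infinitely many $k$, some $d$-regular graph on $k$ vertices satisfies
$$\left|e(U)-\frac{d|U|^2}{2k}\right|\le\frac{d|U|}{64}\qquad\text{for all }U.\tag{1}$$
Indeed, non-bipartite Ramanujan graphs of large fixed degree [17] have all nontrivial eigenvalues at most $d/32$ in absolute value. The expander mixing lemma [11] then gives (1).

**Two inequalities.** Entropy and mutual information $\mathrm{MI}$ use natural logarithms. Pinsker's inequality implies that, for finite random variables $Y,Y'$ and functions $g,g'$ with values in $[-1,1]$,
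$$|\mathrm{Cov}(g(Y),g'(Y'))|\le\sqrt{2\,\mathrm{MI}(Y;Y')}.\tag{2}$$
Next, suppose a function of independent fair coins changes by at most $c_j$ when coin $j$ is reversed. By the Efron–Stein inequality, its variance is at most $\frac14\sum_jc_j^2$.

## 3 The graphs $G(D)$ and $G^+(D)$

A *scheme* is a directed acyclic graph $D$ with a distinguished set $J$ of node-disjoint arcs, called *switches*. We write switch $i$ as $i^+\to i^-$.

A *potential* assigns a value $y_\rho\in[0,1]$ to each node so that $y_\rho\ge y_\sigma$ for every arc $\rho\to\sigma$. Its *pattern* is the vector $z\in[0,1]^J$ given by $z_i=y_{i^+}-y_{i^-}$. Let $Z(D)\subseteq\{0,1\}^J$ be the set of patterns of 0/1 potentials. For example, a single switch has three 0/1 potentials but only two patterns.

Rounding at a uniformly random threshold writes any potential as a convex combination of 0/1 potentials. So the patterns of all potentials form the polytope $\mathrm{conv}\,Z(D)$. Its 0/1 points are exactly the members of $Z(D)$, and each of them is an extreme point.

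▶ **Theorem 8.** *Given a scheme $D$ with $r$ nodes and arcs in total, one can construct in polynomial time marriage instances $G(D)$ and $G^+(D)$ with $\Theta(r)$ vertices and lists of length at most three. There is an affine map $z\mapsto x(z)$, which has every $z_i$ among its coordinates, such that:*

1. *The popular matchings in $G(D)$ are the vectors $x(z)$ with $z\in Z(D)$. All of them are perfect.*
2. *The popular half-integral matchings in $G^+(D)$ are the vectors $x(z/2)$ with $z\in Z(D)$. All of them are full and are extreme points of $\mathcal Q$.*

*Both statements remain true if all missing man–woman pairs are appended to the ends of the lists.*

**Preparing the scheme.** Add a node $\omega$ and an arc to it from every other node. Since we may set $y_\omega=0$, this does not change $Z(D)$.

Next, replace every non-switch arc $e$ by an arc $e'\to e''$ on two new nodes. If $e_1,\dots,e_j$ were the non-switch arcs leaving $\rho$, add the path $\rho\to e_1'\to\dots\to e_j'$. If $e_1,\dots,e_j$ were the non-switch arcs entering $\sigma$, add the path $e_1''\to\dots\to e_j''\to\sigma$.

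The graph stays acyclic, and reachability among old nodes is unchanged. An old potential extends by giving $e'$ the value at the tail of $e$ and $e''$ the value at its head. So $Z(D)$ is again unchanged.

Now every node reaches $\omega$. A node of a switch has at most one incoming and one outgoing non-switch arc. Every other node has at most two of each.

**The instances.** For each node $\rho$, the graph $G(D)$ has a man $a_\rho$, a woman $b_\rho$, and the edge $(a_\rho,b_\rho)$. Its other edges are as follows.

- For each switch $\rho\to\sigma$, add $(a_\rho,b_\sigma)$ and $(a_\sigma,b_\rho)$. In the resulting 4-cycle, both men prefer $b_\sigma$ to $b_\rho$, and both women prefer $a_\rho$ to $a_\sigma$.
- For each non-switch arc $\rho\to\sigma$, add the edge $(a_\rho,b_\sigma)$, called a *link*. Men rank their links below their other edges, and women rank their links above their other edges. The order among links is arbitrary.

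The graph $G^+(D)$ has one more woman $w$. Her only neighbor is $a_\omega$, who ranks her last. All degrees in both graphs are at most three. The 4-cycle used here appears in [6, 15], and the effect of one extra vertex on it was observed in [12].

For $z\in[0,1]^J$, define $x(z)$ as follows. For a switch $i=(\rho\to\sigma)$, put weight $z_i$ on $(a_\rho,b_\rho)$ and $(a_\sigma,b_\sigma)$, and weight $1-z_i$ on the other two edges of its 4-cycle. For a node $\rho$ in no switch, put weight 1 on $(a_\rho,b_\rho)$. All other edges get weight 0.

**Proof of Theorem 8.** The preference lists give the following values.

| Edge or loop | $\mathsf{wt}_{x(z)}$ |
|---|---|
| $(a_\rho,b_\rho)$, for any node $\rho$ | $0$ |
| $(a_{i^+},b_{i^-})$ | $2z_i$ |
| $(a_{i^-},b_{i^+})$ | $-2z_i$ |
| a link | $0$ |
| a loop at a vertex other than $w$ | $-1$ |
| an edge or loop at $w$ | $0$ |
| an appended edge not incident to $w$ | $-2$ |

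Let $\alpha$ be a witness of $x(z)$. Then $\alpha_{a_\rho}+\alpha_{b_\rho}\ge0$ for all $\rho$, and $\alpha_w\ge0$ if $w$ is present. These quantities sum to zero, so all of them vanish. Thus we can write
$$\alpha_{a_\rho}=2y_\rho-1,\qquad\alpha_{b_\rho}=1-2y_\rho,\qquad\alpha_w=0.$$
For vectors $\alpha$ of this form, the remaining constraints of Fact 5 say exactly the following.

- Loops: $0\le y_\rho\le1$ for every node $\rho$.
- Switches: $y_{i^+}-y_{i^-}=z_i$ for every $i\in J$.
- Links: $y_\rho\ge y_\sigma$ for every non-switch arc $\rho\to\sigma$.
- The edge $(a_\omega,w)$, if present: $y_\omega\ge\frac12$.

Since every node reaches $\omega$, the last condition gives $y_\rho\ge\frac12$ for all $\rho$. The constraints of appended edges follow from those listed.

Hence $x(z)$ is popular in $G(D)$ if and only if $z\in\mathrm{conv}\,Z(D)$. It is popular in $G^+(D)$ if and only if $z$ is the pattern of a potential $y$ with values in $[\frac12,1]$. Replacing $y$ by $2y-1$ shows that this is equivalent to $2z\in\mathrm{conv}\,Z(D)$.

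We claim that there are no other popular fractional matchings. Since $D$ is acyclic, it has a potential with values in $(\frac12,1)$ that strictly decreases along every arc. The corresponding witness is slack on all links, all appended edges, all edges from a man to $w$, and all loops other than $(w,w)$. By Lemma 6, no popular fractional matching uses any of these. So every popular fractional matching has the form $x(z)$.

Statement 1 now follows, because $x(z)$ is integral exactly when $z$ is. In $G^+(D)$, the popular fractional matchings are the vectors $x(z/2)$ with $z\in\mathrm{conv}\,Z(D)$. Such a vector is half-integral exactly when $z\in Z(D)$, and it is then an extreme point. It leaves $w$ unmatched and matches everyone else completely, so it is full. ◀

## 4 Constructing the schemes

Let $F=(V,E_F)$ be a graph. We start with one switch $u^+\to u^-$ for each $u\in V$ and attach gadgets of two kinds. Each gadget has its own new nodes.

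**Counters.** To *nest* a switch $i$ in a switch $j$ is to add the arcs $j^+\to i^+$ and $i^-\to j^-$. This forces $z_i\le z_j$. A *counter of length $p$* on a set $U\subseteq V$ consists of switches $c_1,\dots,c_p$. Each $c_{j+1}$ is nested in $c_j$, and $c_p$ is also nested in every $u\in U$.

**Conflict gadgets.** A *conflict gadget* on an edge $uv$ has three switches $g,h,r$ and the additional arcs
$$g^+\to r^+,\qquad h^+\to r^+,\qquad r^+\to g^-\to h^-\to r^-,\qquad g^+\to u^+,\qquad h^+\to v^+.$$

Any such construction is acyclic. A topological order lists first the conflict gadgets, then the nodes $u^+$, then the counters, and finally the nodes $u^-$. A counter is listed as $c_1^+,\dots,c_p^+,c_p^-,\dots,c_1^-$.

▶ **Lemma 9.** *Fix any values $(z_u)_{u\in V}\in\{0,1\}^V$. The patterns in $Z(D)$ with these values form a Cartesian product, with one factor for each gadget.*

- *For a counter of length $p$ on $U$, the factor consists of the strings $1^j0^{p-j}$ with $0\le j<p$, together with $1^p$ if $z_u=1$ for all $u\in U$. Its size is $p+\prod_{u\in U}z_u$.*
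- *For a conflict gadget on $uv$, the factor has size $7-z_u-z_v$.*

**Proof.** Nesting shows that a counter has no patterns other than those listed.

The six nodes of a conflict gadget, taken alone, have eight 0/1 potentials:

| Nodes with value 1 | $z_gz_hz_r$ |
|---|---|
| none | 000 |
| $g^+$ | 100 |
| $h^+$ | 010 |
| $g^+,h^+$ | 110 |
| $g^+,h^+,r^+$ | 111 |
| $g^+,h^+,r^+,g^-$ | 011 |
| $g^+,h^+,r^+,g^-,h^-$ | 001 |
| all | 000 |

These give seven patterns. If $z_u=1$, then $y_{g^+}\ge y_{u^+}=1$, which excludes 010. Similarly, $z_v=1$ excludes 100.

Every combination of the remaining patterns occurs. To see this, set $y_{i^+}=z_i$ and $y_{i^-}=0$ for every switch $i$ that lies in $V$ or in a counter. In each conflict gadget, take the row of the table with the desired pattern, using the last row for 000. All arc constraints then hold. ◀

Put a conflict gadget on $uv$, a counter of length 6 on $\{u\}$, and a counter of length 6 on $\{v\}$. We call these three gadgets a *penalty* on $uv$. Their number of patterns is
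$$(7-z_u-z_v)(6+z_u)(6+z_v)=\begin{cases}245&\text{if }z_u=z_v=1,\\252&\text{otherwise.}\end{cases}\tag{3}$$

**Proof of Theorem 4.** There are constants $\theta>\eta>0$ for which the following problem is NP-hard [2]. Given a graph $F$ with $k$ vertices and maximum degree three, distinguish $\mathrm{ind}(F)\ge\theta k$ from $\mathrm{ind}(F)\le(\theta-\eta)k$. Here $\mathrm{ind}(F)$ is the size of a largest independent set.

Let $\ell=\lceil4/\eta\rceil$. Form $D$ by putting $\ell$ counters of length 1 on each vertex and $25\ell$ penalties on each edge. Let $\Lambda=252^{25\ell|E_F|}$. Note that $(245/252)^{25}<\frac12$. By Lemma 9 and (3), the number of patterns with $\{u\in V:z_u=1\}=U$ is
$$\Lambda\,2^{\ell|U|}\left(\frac{245}{252}\right)^{25\ell\,e(U)}\le\Lambda\,2^{\ell(|U|-e(U))},\tag{4}$$
with equality if $U$ is independent. Also, $|U|-e(U)\le\mathrm{ind}(F)$, as we can delete one endpoint of each edge inside $U$.

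In the first case, therefore, $|Z(D)|\ge\Lambda2^{\ell\theta k}$. In the second case,
$$|Z(D)|\le2^k\Lambda2^{\ell(\theta-\eta)k}\le\Lambda2^{\ell\theta k-3k}.$$
An approximation within a factor of $2^k$ separates the two cases. The instances given by Theorem 8 have $n=\Theta(k)$ vertices, which proves the claim on counting.

For sampling, call a pattern *successful* if $|U|-e(U)>(\theta-\eta)k$. In the second case no pattern is successful. In the first case, (4) shows that all but a $2^{-3k}$ fraction of the patterns are successful. A sampler within distance $1-1/p(n)$ of uniform, for a polynomial $p$, then produces a successful pattern with probability at least $1/p(n)-2^{-3k}$. Polynomially many repetitions give $\mathrm{NP}=\mathrm{RP}$. ◀

**The scheme for Theorem 2.** From now on, $F$ is a $d$-regular graph on $k$ vertices that satisfies (1), with $k$ large. A *unit* on an edge $uv$ is a penalty on $uv$ together with a counter of length 35 on $\{u,v\}$. The last switch of this counter is the *probe* of the unit.

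Let $D$ have $K=2^{20}$ units on every edge. Write $Z=Z(D)$. A unit has 50 switches, so the total number of switches is $q=(1+25Kd)k$.

For an edge $e=uv$, define the linear function
$$Y_e(z)=\frac{36}{K}\sum_{i\text{ a probe on }e}z_i.$$
Call $e$ *bad* for $z$ if $|Y_e(z)-z_uz_v|\ge\frac14$. Let $\mathsf{bad}(z)$ be the number of bad edges.

▶ **Lemma 10.** *Let $z$ be uniform in $Z$. Then $(z_u)_{u\in V}$ is uniform in $\{0,1\}^V$, and*
$$\Pr[\mathsf{bad}(z)\ge dk/512]\le e^{-k}.$$

**Proof.** We have $245\cdot36=252\cdot35$. So by Lemma 9 and (3), the number of patterns of a unit does not depend on $z_u$ and $z_v$. This proves the first claim.

Now condition on $(z_u)_{u\in V}$. The patterns of the gadgets are independent and uniform in their factors. A probe on $e=uv$ equals 1 with probability $z_uz_v/36$. Hence $Y_e$ has mean $z_uz_v$ and variance at most $35/K$.

By Chebyshev's inequality, each edge is bad with probability at most $560/K<2^{-10}$. These $dk/2$ events are independent, so
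$$\mathbb E\big[\exp(\mathsf{bad}(z))\big]\le(1+2^{-9})^{dk/2}\le\exp(dk/1024).$$
By Markov's inequality, the probability in the lemma is at most $\exp(-dk/1024)\le e^{-k}$. ◀

## 5 The lower bound

We will derive Theorem 2 from the following statement about $Z$.

▶ **Theorem 11.** *Let $\Pi$ be a poset with at most $N$ elements. For its downsets $s$, let $z(s)=z^0+\sum_{\pi\in s}v_\pi$, where $z^0,v_\pi\in\mathbb R^J$. Suppose that $z(s)\in Z$ for every $s$. Then there is a set $W\subseteq Z$ with $|W|\le2e^{-k/16}|Z|$ such that a uniformly random downset $s$ satisfies*
$$\Pr[z(s)\notin W]\le e^{-k/32}+2^{16}\,\frac{q^2}{k^2}\sqrt{\frac{8\ln(N+1)}{\lfloor k/36\rfloor}}.$$

We need four lemmas. For $i\in J$, let $C_i$ be the set of $\pi\in\Pi$ such that coordinate $i$ of $v_\pi$ is nonzero.

▶ **Lemma 12.** *Each $C_i$ is a chain.*

**Proof.** Each $\pi$ is the difference of two downsets, so the entries of $v_\pi$ lie in $\{0,\pm1\}$. Suppose that $\pi,\pi'\in C_i$ are incomparable. Let $s$ be the set of elements strictly below at least one of them. Then $s$, $s\cup\{\pi\}$, $s\cup\{\pi'\}$, and $s\cup\{\pi,\pi'\}$ are all downsets. The largest and smallest values of $z_i$ on these four sets differ by 2. This contradicts $z_i\in\{0,1\}$. ◀

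Let $r_i(s)=|s\cap C_i|$. By Lemma 12,
$$r_i(s\cap t)=\min\{r_i(s),r_i(t)\},\qquad r_i(s\cup t)=\max\{r_i(s),r_i(t)\}.\tag{5}$$

**Cells and blocks.** A nonempty family $L$ of downsets is a *cell* if, for all $s,t\in L$, it contains every downset between $s\cap t$ and $s\cup t$. The family of all downsets is a cell. By (5), if we split a cell according to the value of $\mathrm{sign}(r_i-\vartheta)$, for any $i$ and $\vartheta$, we obtain at most three cells.

For downsets $s$ and $t$, join two elements of $(s\cup t)\setminus(s\cap t)$ if they are comparable. Call the connected components of this graph *blocks*. For a block $\beta$, let
$$J_\beta=\{i\in J:C_i\cap\beta\ne\emptyset\}.$$
A chain meets at most one block, so the sets $J_\beta$ are disjoint. Define
$$\Gamma(s,t)=\sum_\beta|J_\beta|^2.$$
The blocks and $\Gamma$ depend only on $s\cap t$ and $s\cup t$.

▶ **Lemma 13.** *Let $s,t$ be independent and uniform in a cell $L$. Conditioned on $s\cap t$ and $s\cup t$, each block lies entirely in $s$ or entirely in $t$, and these choices are independent fair coins.*

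**Proof.** Since $s$ and $t$ are downsets, no element of $s\setminus t$ is comparable with an element of $t\setminus s$. So every block lies in one of these two sets.

Conversely, the union of $s\cap t$ with any collection of blocks is a downset. Indeed, a predecessor of an element of a block $\beta$ lies in $s\cup t$, and hence in $s\cap t$ or in $\beta$. This downset belongs to $L$ because $L$ is a cell.

Thus the pairs in $L\times L$ with the given intersection and union correspond exactly to the ways of distributing the blocks between $s$ and $t$. All these pairs are equally likely. ◀

Given a partition of the downsets into cells, a *random pair* $(s,t)$ is drawn as follows. Choose $s$ uniformly among all downsets, and then choose $t$ uniformly in the cell of $s$. Conditioned on the cell, $s$ and $t$ are independent and uniform in it.

The next lemma finds a partition for which the sets $J_\beta$ are typically small. Each round of its proof reveals only a three-way comparison, not a whole value $r_i$. This keeps the number of cells independent of $N$, which we need for a bound exponential in $n$.

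▶ **Lemma 14.** *For every integer $T\ge1$, there is a partition into at most $3^T$ cells whose random pair satisfies*
$$\mathbb E[\Gamma]\le q^2\sqrt{8\ln(N+1)/T}.$$

**Proof.** For a cell $L$ with the uniform distribution, define
$$\kappa(L)=\max_{i\in J,\ \vartheta\in\{0,\dots,N\}}\ \frac1q\sum_{j\in J}\mathrm{MI}\big(\mathrm{sign}(r_i-\vartheta);\,r_j\big).$$
We first show that independent uniform $s,t\in L$ satisfy
$$\mathbb E[\Gamma(s,t)]\le q^2\sqrt{8\kappa(L)}.\tag{6}$$

Put $\varepsilon_i(s,t)=\mathrm{sign}(r_i(s)-r_i(t))$. If $i\in J_\beta$, this is $+1$ when $\beta\subseteq s$ and $-1$ when $\beta\subseteq t$. If $i$ lies in no $J_\beta$, it is 0. So Lemma 13 gives
$$\mathbb E[\Gamma]=\mathbb E\Big[\Big(\sum_i\varepsilon_i\Big)^2\Big]=\sum_{i,j}\mathbb E[\varepsilon_i(s,t)\,\varepsilon_j(s,t)].$$
Let $s'$ be a third independent sample from $L$. Then
$$\begin{aligned}
\mathbb E[\varepsilon_i(s,t)\varepsilon_j(s,t)]
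&=\mathbb E_t\,\mathrm{Cov}_s\big(\varepsilon_i(s,t),\varepsilon_j(s,t)\big)+\mathbb E[\varepsilon_i(s,t)\varepsilon_j(s',t)],\\
\mathbb E[\varepsilon_i(s,t)\varepsilon_j(s',t)]
&=\mathbb E_{s,s'}\,\mathrm{Cov}_t\big(\varepsilon_i(s,t),\varepsilon_j(s',t)\big)+\mathbb E[\varepsilon_i]\,\mathbb E[\varepsilon_j].
\end{aligned}$$
The last product is zero by the symmetry between $s$ and $t$.

In each covariance, the first argument is $\pm\mathrm{sign}(r_i-\vartheta)$ for a fixed $\vartheta$ that does not depend on $j$. The second argument is a function of $r_j$ with values in $[-1,1]$. By (2) and the concavity of the square root, the sum over $j$ of either covariance is at most $q\sqrt{2\kappa(L)}$. Adding the two bounds and summing over $i$ proves (6).

Now start with the partition into one cell. In each round, split every cell $L$ according to a comparison $\mathrm{sign}(r_i-\vartheta)$ that attains $\kappa(L)$. For a uniform downset $s$, let $L_\tau$ be its cell after $\tau$ rounds. Let $h_\tau$ be the average, over $j\in J$, of the conditional entropy of $r_j(s)$ given $L_\tau$. Then
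$$h_0\le\ln(N+1),\qquad h_T\ge0,\qquad h_\tau-h_{\tau+1}=\mathbb E[\kappa(L_\tau)].$$
Hence $\mathbb E[\kappa(L_\tau)]\le\ln(N+1)/T$ for some $\tau<T$. The partition after $\tau$ rounds has at most $3^T$ cells. Averaging (6) over these cells and using concavity again proves the lemma. ◀

For $z,z'\in Z$, let $\mathrm{dist}(z,z')$ be the number of $u\in V$ with $z_u\ne z'_u$.

▶ **Lemma 15.** *For any partition into cells, the random pair satisfies*
$$\Pr\big[\mathrm{dist}(z(s),z(t))\ge k/4\ \text{ and }\ \mathsf{bad}(z(s))<dk/512\big]\le2^{16}\,\mathbb E[\Gamma]/k^2.$$

**Proof.** Condition on the cell and on $s\cap t$ and $s\cup t$. It suffices to bound the conditional probability by $2^{16}\Gamma/k^2$. This is trivial if $\Gamma>k^2/64$, so assume $\Gamma\le k^2/64$.

We have $z(s)+z(t)=z(s\cap t)+z(s\cup t)$. So the conditioning determines the set
$$U=\{u\in V:z_u(s)\ne z_u(t)\},$$
and we may assume $|U|\ge k/4$.

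The vector $z(s)$ is an affine function of the coins of Lemma 13. A coordinate in $J_\beta$ depends only on the coin of $\beta$, and a coordinate in no $J_\beta$ is constant. Reversing all coins exchanges $s$ and $t$. Therefore the sets $U_\beta=U\cap J_\beta$ partition $U$, and reversing the coin of $\beta$ changes $z_u(s)$ for every $u\in U_\beta$.

By (1), the number of edges that join different sets $U_\beta$ is
$$e(U)-\sum_\beta e(U_\beta)\ \ge\ \frac{d|U|^2}{2k}-\frac{d|U|}{32}-\frac{d\,\Gamma}{2k}\ \ge\ \frac{3dk}{128}-\frac{dk}{128}\ =\ \frac{dk}{64}.$$

Let $e=uv$ be such an edge. Fix all coins except the two that control $u$ and $v$. The four outcomes of these two coins give all four values of $(z_u,z_v)$. Let $Y^{00},Y^{01},Y^{10},Y^{11}$ be the corresponding values of $Y_e$. Since $Y_e$ is affine in the coins,
$$Y^{11}-Y^{10}-Y^{01}+Y^{00}=0.$$
The same alternating sum of $z_uz_v$ equals 1. So $|Y_e-z_uz_v|\ge\frac14$ for at least one of the four outcomes. Thus $e$ is bad with probability at least $\frac14$, and $\mathsf{bad}(z(s))$ has conditional mean at least $dk/256$.

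Each coordinate of $z$ affects the status of at most $d$ edges. So reversing the coin of $\beta$ changes $\mathsf{bad}(z(s))$ by at most $d|J_\beta|$. By the Efron–Stein inequality, the conditional variance is at most $d^2\Gamma/4$. Chebyshev's inequality now bounds the conditional probability by
$$\frac{d^2\Gamma/4}{(dk/512)^2}=\frac{2^{16}\,\Gamma}{k^2}.\qquad◀$$

**Proof of Theorem 11.** Apply Lemma 14 with $T=\lfloor k/36\rfloor$. The resulting partition has at most $3^T\le e^{k/32}$ cells. Define
$$\begin{aligned}
W_0&=\{z\in Z:\ \mathsf{bad}(z)\ge dk/512\},\\
W_1&=\Big\{z\in Z:\ \Pr_{t\in L}\big[\mathrm{dist}(z,z(t))<k/4\big]>e^{-k/32}\text{ for some cell $L$ of the partition}\Big\},
\end{aligned}$$
and let $W=W_0\cup W_1$.

By Lemma 10, $|W_0|\le e^{-k}|Z|$. For a fixed $t$ and a uniform $z\in Z$, the same lemma shows that $\mathrm{dist}(z,z(t))$ is binomial with parameters $k$ and $\frac12$. By Hoeffding's inequality, it is less than $k/4$ with probability at most $e^{-k/8}$. So by Markov's inequality, each cell contributes at most $e^{-k/8+k/32}|Z|$ points to $W_1$. Summing over the cells gives $|W_1|\le e^{-k/16}|Z|$. Hence $|W|\le2e^{-k/16}|Z|$.

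Let $(s,t)$ be the random pair. If $z(s)\notin W$, then one of two events occurs.

- We have $\mathrm{dist}(z(s),z(t))<k/4$ and $z(s)\notin W_1$. Conditioning on $s$ and using the definition of $W_1$ shows that this has probability at most $e^{-k/32}$.
- We have $\mathrm{dist}(z(s),z(t))\ge k/4$ and $z(s)\notin W_0$. By Lemmas 14 and 15, this has probability at most $2^{16}(q/k)^2\sqrt{8\ln(N+1)/T}$.

Adding the two bounds proves the theorem. ◀

**Proof of Theorem 2.** Take $G=G^+(D)$, which has $n=\Theta(k)$ vertices. Theorem 8 gives part 1. It also gives an affine bijection from $X$ to $Z$: read off the coordinates $z_i/2$ and double them.

Given $H$ and $\varphi$, compose the map of Fact 7 with $\varphi$ and then with this bijection. The result is a map $s\mapsto z(s)$ as in Theorem 11, and a uniform downset corresponds to a uniform stable matching. Since $q/k$ is a constant and $n=\Theta(k)$, part 2 follows for suitable $c$ and $C$. ◀

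The proofs of Theorems 2 and 4 use the marriage instance only through Theorem 8. Completing its lists, or taking the popular matchings of $G(D)$ instead, therefore proves the variants stated in the introduction.

**Proof of Corollary 3.** Consider an encoding of size $N$ with $\ln N\le n/(4C^2)$. By Theorem 2, at least half of its stable matchings are sent into $W$. Let $p_{\max}$ and $p_{\min}$ be the largest and smallest sizes of a preimage. Then
$$p_{\max}|W|\ge\tfrac12\,p_{\min}|X|,$$
so the imbalance is at least $2^{cn-1}$.

Every member of $X$ is full, so $(G^*,f)$ is an encoding of $X$ by [15, Theorems 2 and 5]. The graph $G^*$ has $O(n)$ edges, and hence $2^{O(n)}$ matchings. This bounds its imbalance.

For a one-to-one encoding, let $p=|X|\le2^n$. Take $p$ men and $p$ women, each indexed by $\mathbb Z_p$, and give the edge $(i,j)$ the label $j-i\in\{0,\dots,p-1\}$. Men prefer smaller labels and women prefer larger ones. The edges with any one label form a stable matching.

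There are no other stable matchings. Indeed, a stable matching here is perfect. Suppose it uses several labels, the smallest being $\ell$. Then some man $i$ has label $\ell$ while man $i-1$ has a larger label. That label is not $\ell+1$, because woman $i+\ell$ is taken. So man $i-1$ and woman $i+\ell$ form a blocking pair.

These $p$ stable matchings are edge-disjoint, so their incidence vectors are linearly independent. Hence a linear map sends them bijectively onto $X$. This encoding has size $p^2\le4^n$. ◀

**Conclusions.** Up to constants in the exponent, the worst-case imbalance of $G^*$ on instances with short lists cannot be reduced by any affine encoding of subexponential size.

Some restriction on the map is necessary for such an unconditional bound. Adding an isolated element to a poset doubles its number of downsets, and adding a maximum element increases that number by one. So some poset with $O(n)$ elements has exactly $|X|$ downsets, and by [13] it is the rotation poset of an instance of polynomial size. Theorem 4 shows that such an instance cannot be found in polynomial time unless approximating #BIS is NP-hard.

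One question left open is whether the probability in Theorem 2 is exponentially small when $N$ is polynomial in $n$. A positive answer would also rule out polynomial time rejection sampling from a small stable encoding.
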